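# Local Linear Smoothing with an Unknown Family of Response Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the distribution of the response is determined by its mean through a one-parameter family, and that the regression function has a quadratically bounded Taylor remainder at the point of interest. Fan and Gijbels showed that a local linear smoother is then the best linear smoother, with a risk governed by the variance. We assume in addition that the slope at the point is bounded and that the family, while unknown, is three times differentiable in a weak sense. We construct a local linear smoother of transformed responses which keeps their risk bound. Over regression functions whose slope exceeds $n^{-1/5}$ in absolute value by a prescribed diverging factor, it replaces the variance by the inverse Fisher information. For regular families, a nonlinear version attains over these functions the exact asymptotic minimax risk among all estimators, including those that know the family. The diverging factor cannot be replaced by a constant. If the errors are known to be additive and identically distributed, no lower bound on the slope is needed.

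*Key words and phrases.* Adaptive estimation; Fisher information; local linear smoothers; minimax risk.

## 1 Introduction

This paper concerns the estimation of a regression function $m$ at a point $x$, when the response at $X_j$ has distribution $P_{m(X_j)}$ and $P_\theta$ has mean $\theta$. For the class of regression functions of Sacks and Ylvisaker (1978), Theorem 3 of Fan and Gijbels (1991) shows that the local linear smoother with the Epanechnikov kernel is asymptotically minimax among linear smoothers. Its risk is proportional to $(a/n)^{4/5}$, where $a$ is the largest variance. The estimator needs no other knowledge of the family $\{P_\theta\}$.

For normal responses, little is lost by linearity. Nonlinear improvements exist (Sacks and Strawderman (1982)), but they reduce the maximal risk by at most 20% (Donoho and Liu (1991), Fan (1993)). Young (2026) gives related bounds for Hölder classes. For other families the loss can be arbitrarily large. When the family is known, the relevant quantity is the inverse Fisher information, as in local likelihood estimation (Tibshirani and Hastie (1987)) and in the results of Efromovich (1996) on integrated risk.

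Adaptation to an unknown distribution has been studied for additive errors, following Stone (1975); see Linton and Xiao (2007). The closest work is that of Young, Shah and Samworth (2026). Under smoothness and moment conditions, and given a consistent score estimator, they replace the variance by the inverse of the information for a shift of the error density. They prove minimax optimality up to a constant factor. They also allow several covariates and an error law that varies with the covariates, which we do not.

In a general family, a change of the mean is not a shift, and the direction in which $P_\theta$ moves cannot be read off from $P_\theta$ itself. We learn this direction by comparing the responses on the two sides of $x$. For weakly smooth families and bounded slopes, this gives the following results.

- One estimator retains the risk bound of Fan and Gijbels and, when $|m'(x)|\ge b_nn^{-1/5}$, attains the same bound with the inverse information in place of the variance. Here $b_n\to\infty$ is chosen in advance, and may grow arbitrarily slowly.
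- For regular families, a modification is asymptotically minimax over these regression functions among all estimators, with the exact constant. Ignorance of the family thus costs nothing.
- If $b_n$ is constant, no estimator comes within a fixed factor of the minimax risk for all regular families.

To our knowledge, adaptation to a general mean-parameterized family has not been obtained before.

Section 2 describes the estimator and its risk. Section 3 treats optimality, and Section 4 lists some open questions. All proofs are collected in Section 5.

## 2 Family-adaptive Local Linear Smoothers

### 2.1 The Model

All risks are conditional on the design $X_1,\dots,X_n$. We assume that its empirical distribution function $F_n$ satisfies

$$\frac{F_n(x+u_n)-F_n(x)}{u_n}\to f\in(0,\infty)\quad\text{whenever } u_n\to0,\ |u_n|\ge n^{-1/3}.\tag{2.1}$$

For a random sample from a density that is continuous at $x$ with value $f$, this holds almost surely, since $F_n$ converges uniformly at rate $(\log n/n)^{1/2}$. It also holds for the corresponding fixed quantile design.

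A *family* is a collection $\{P_\theta:\theta\in\Theta\}$ of distributions on the line, indexed by an interval, such that $P_\theta$ has mean $\theta$ and a finite variance $V(\theta)$ that is continuous in $\theta$. The responses $Y_j\sim P_{m(X_j)}$ are independent. Let $\mathcal S$ be the Schwartz space of smooth, rapidly decreasing real functions.

**Definition.** *A family is smooth if $\theta\mapsto E_\theta\psi(Y)$ is three times continuously differentiable on $\Theta$ for every $\psi\in\mathcal S$. Its information $I(\theta)\in[0,\infty]$ is then given by*

$$1/I(\theta)=\inf\Big\{\operatorname{var}_\theta\psi(Y):\ \psi\in\mathcal S,\ \tfrac{d}{d\theta}E_\theta\psi(Y)=1\Big\}.\tag{2.2}$$

*A smooth family is regular if $1/I$ is continuous on $\Theta$ and there are densities $p_\theta$, with respect to some measure, for which $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$ on the interior of $\Theta$.*

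Formula (2.2) follows the definition of Huber (1981) for location families. For a regular family it gives the usual Fisher information at interior points, because $\mathcal S$ is dense in $L^2(P_\theta)$. In that case $1/I\le V$.

Smoothness does not require densities. It holds for the Binary and Poisson models. It also holds for $Y=\theta+\sigma(\theta)\varepsilon$, with any standardized $\varepsilon$ and any positive $\sigma\in C^3$.

Fix constants $C,D>0$ and a nondegenerate compact interval $A\subset\Theta$. Put $h=n^{-1/5}$. For $b\ge0$, let $\mathcal M(b)$ consist of the functions $m:\mathbb R\to\Theta$ such that

$$|m(y)-m(x)-m'(x)(y-x)|\le C(y-x)^2\quad\text{for all }y,\tag{2.3}$$

and

$$m(x)\in A,\qquad bh\le|m'(x)|\le D.$$

Thus $\mathcal M(0)$ is the class of Fan and Gijbels with a bound on the slope. For large $D$, that bound follows from (2.3) whenever $\Theta\ne\mathbb R$. In general some such condition is needed, since otherwise the variances near $x$ may be unbounded. Write

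$$R_n(T,b)=\sup_{m\in\mathcal M(b)}E\,[T-m(x)]^2,\qquad a_0=\max_AV,\qquad a_*=\sup_A1/I.$$

For $v\ge0$, set

$$h_v=\Big(\frac{15v}{4fC^2n}\Big)^{1/5},\qquad r(v)=\frac{C^2h_v^4}{5}=\frac34\Big(\frac{15}{4}\Big)^{-1/5}\Big(\frac{\sqrt C\,v}{nf}\Big)^{4/5}.$$

Let $L_v(z)$ be the local linear smoother at $x$, applied to responses $z_j$, with kernel $K(t)=\frac34[1-t^2]_+$ and bandwidth $h_v$. The theorem of Fan and Gijbels states that the linear minimax risk is asymptotically $r(a_0)$, and that $L_{a_0}(Y)$ attains it.

### 2.2 Local Linear Regression on Transformed Responses

Like $L_{a_0}(Y)$, our estimator uses $C$, $f$ and a variance bound $a>0$. Choose a sequence

$$b_n\to\infty,\qquad b_nh\to0,$$

and let $k=\lfloor\log b_n\rfloor$. Let $\chi=(\chi_1,\dots,\chi_k)^T$ be the first $k$ normalized Hermite functions. Define a central window and two flanks by

$$W=\{j:|X_j-x|\le kh\},\qquad S_\pm=\{j:kh<\pm(X_j-x)\le2kh\}.$$

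The estimator $\tilde m$ is computed as follows.

**step 1.** Let $\Delta_0$ be the average of $Y_j$ over $S_+$ minus its average over $S_-$. Define the vector $\Delta$ in the same way from $\chi(Y_j)$. If $|\Delta_0|<b_n^{1/2}h^2$, return $L_a(Y)$. Otherwise put $\hat d=\Delta/\Delta_0$.

**step 2.** Let $\hat\Sigma$ be the empirical covariance matrix of $\chi(Y_j)$ over $S_+\cup S_-$. Let $\hat c$ be the shortest minimizer of $c^T\hat\Sigma c$ subject to $c^T\hat d=1$ and $|c|\le k$. Put

$$\hat\psi=\hat c^T\chi,\qquad\hat v=\hat c^T\hat\Sigma\hat c+1/k.$$

If the constraints cannot be met, or if $\hat v>a$, return $L_a(Y)$.

**step 3.** Fit a quadratic polynomial $\hat q(X_j)$ to $Y_j-\hat\psi(Y_j)$, $j\in W$, by least squares. Put $\tilde Y_j=\hat\psi(Y_j)+\hat q(X_j)$.

**step 4.** Return $L_{\hat v}(\tilde Y)$.

Step 1 estimates the derivative of $E_\theta\chi(Y)$ by a grouping ratio in the manner of Wald (1940). Step 2 is an empirical form of (2.2). Such series approximations to an efficient score are familiar from Newey (1988).

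Recentering an estimated score over a wider window is the idea of Young, Shah and Samworth (2026). In our model a quadratic has to be fitted, for the following reason. The function $E_\theta\hat\psi(Y)-\theta$ has derivative nearly zero at $m(x)$, but its curvature produces a bias of order $h^2$. To this order the bias is a quadratic polynomial in the covariate, however rough the remainder in (2.3) may be.

### 2.3 Asymptotic Properties

**Theorem 1.** *Assume (2.1). For every smooth family with $a_0\le a$,*

$$R_n(\tilde m,0)\le r(a)+o(n^{-4/5}),\qquad R_n(\tilde m,b_n)\le r(a_*)+o(n^{-4/5}).$$

With $a=a_0$, the first inequality says that $\tilde m$ does at least as well as the best linear smoother. The second gives the improvement. It is not an effect of shrinking the class: by Theorem 3 below, the linear minimax risk over $\mathcal M(b_n)$ is still $r(a_0)$.

**Example 1.** (*Lognormal regression*). If $\log Y\sim N(\log\theta-s^2/2,s^2)$, then $V(\theta)=\theta^2(e^{s^2}-1)$ and $1/I(\theta)=\theta^2s^2$. The ratio $r(a_*)/r(a_0)$ is about $0.65$ for $s=1$ and $0.13$ for $s=2$.

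**Example 2.** (*Uniform responses*). If $P_\theta$ is uniform on $[0,2\theta]$, $\theta>0$, a narrow peak at $2\theta$ in (2.2) shows that $a_*=0$. The same estimator then has risk $o(n^{-4/5})$ over $\mathcal M(b_n)$.

**Example 3.** (*Binary and Poisson regression*). Here $1/I=V$, so $a_*=a_0$. Since $\tilde m$ does not depend on $A$, Theorem 1 can be applied to short subintervals of $A$. For a fixed $m\in\mathcal M(0)$ with $m'(x)\ne0$, the bound becomes $r(V(m(x)))$.

## 3 Asymptotic Optimalities

### 3.1 Comparison with All Estimators

The optimal constant is defined through the usual renormalized white noise problem (see Donoho and Low (1992)). One observes

$$dZ(t)=g(t)\,dt+\sqrt{4/15}\,dB(t),\qquad g(t)=\theta+\beta t+\rho(t),\quad|\rho(t)|\le t^2,\tag{3.1}$$

for $t\in\mathbb R$, where $B$ is a two-sided Brownian motion and $\theta,\beta$ are unrestricted. Let $\kappa$ be five times the minimax squared error for estimating $\theta$. The linear minimax risk in (3.1) is $1/5$, and it is known that $0.8\le\kappa\le1$ (Donoho and Liu (1991), Donoho (1994)). We do not evaluate $\kappa$.

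**Theorem 2.** *Assume (2.1). There is an estimator $\check m$, depending only on the data and on $C,f,a,b_n$, such that for every smooth family with $a_0\le a$,*

$$R_n(\check m,0)\le r(a)+o(n^{-4/5}),\qquad R_n(\check m,b_n)\le\kappa\,r(a_*)+o(n^{-4/5}).$$

In the next theorem, estimators may depend on the family. Call an estimator *additive* if it has the form $\sum_j\psi_j(Y_j)$, where the functions $\psi_j$ may depend on the design. Linear smoothers are the case $\psi_j(y)=w_jy$.

**Theorem 3.** *Assume (2.1).*

*(i) For every family and every sequence of linear smoothers, $R_n(T,b_n)\ge r(a_0)(1+o(1))$.*

*(ii) For every regular family and every sequence of additive estimators, $R_n(T,b_n)\ge r(a_*)(1+o(1))$.*

*(iii) For every regular family and every sequence of estimators, $R_n(T,b_n)\ge\kappa\,r(a_*)(1+o(1))$.*

Part (i) is the lower bound of Fan and Gijbels, moved to $\mathcal M(b_n)$. Theorems 2 and 3 together give the main conclusion. For every regular family with $a_0\le a$,

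$$\frac{R_n(\check m,b_n)}{\inf_TR_n(T,b_n)}\to1,$$

although $\check m$ does not know the family and its competitors do.

### 3.2 The Role of the Slope

The condition $b_n\to\infty$ cannot be weakened, even if a constant factor in the risk is given up.

**Theorem 4.** *Assume (2.1), and let $\Theta=A=[-1/12,1/12]$. Fix $b\ge0$ and $M<\infty$. No sequence of estimators satisfies*

$$\limsup_nR_n(T,b)/r(a_*)\le M$$

*for every regular family on $\Theta$ whose distributions are supported on $[-1,1]$.*

The slope serves only to reveal the direction in which the family moves. For additive errors that direction can be found without it.

**Theorem 5.** *Assume (2.1). In the constructions of $\tilde m$ and $\check m$, replace step 1 by taking $\hat d$ to be the average of $\chi'(Y_j)$ over $S_+\cup S_-$. Suppose that $Y_j=m(X_j)+\varepsilon_j$, where the $\varepsilon_j$ are i.i.d. from a fixed distribution with mean zero and variance at most $a$. Then Theorems 1 and 2 hold with $R_n(\cdot,0)$ in place of $R_n(\cdot,b_n)$.*

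No density, symmetry or higher moment of the errors is required.

## 4 Concluding Remarks

For smooth families and bounded slopes, the guarantee of the best linear smoother can be kept while the variance is replaced by the inverse information wherever $|m'(x)|\ge b_nn^{-1/5}$. The results are asymptotic, for each fixed family. The estimator $\tilde m$ is explicit, whereas $\check m$ rests on an existence argument. We leave the following questions open:

- the weakest smoothness of the family under which adaptation is possible;
- the best rate that can be attained adaptively when the information is infinite;
- a choice of $k$ suited to moderate sample sizes.

## 5 Proofs

Throughout, $n$ is large and $m_j=m(X_j)$. We take $\lambda=1$ for Theorem 1 and $\lambda=\kappa$ for Theorem 2, and put $\bar a=\lambda^{-5/4}a$. Thus $\lambda r(\bar a)=r(a)$.

Let $\phi$ be bounded and piecewise continuous with compact support. By (2.1),

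$$\frac1{nf\ell_n}\sum_j\phi\Big(\frac{X_j-x}{\ell_n}\Big)\to\int\phi\qquad\text{if }\ell_n\to0,\ n^{1/3}\ell_n\to\infty.\tag{5.1}$$

Hence $W$, $S_+$ and $S_-$ have sizes of exact order $kh^{-4}$. Since (5.1) holds along every such sequence, it is uniform over $\ell_n=h_v$, $1/k\le v\le\bar a$.

For a given $v$, write $t_j=(X_j-x)/h_v$ and $N_v=nfh_v$, so that

$$C^2h_v^4N_v=15v/4.\tag{5.2}$$

The smoother $L_v$ reproduces straight lines, and by (5.1) its weights are $K(t_j)(1+o(1))/N_v$. We have $\int t^2K=1/5$ and $\int K^2=3/5$. So if the $z_j$ are independent, with means satisfying (2.3) and variances at most $s^2$, then

$$E[L_v(z)-m(x)]^2\le C^2h_v^4\Big(\frac1{25}+\frac{4s^2}{25v}\Big)(1+o(1)).\tag{5.3}$$

We need four lemmas. In the model (3.1), write $Z(\phi)=\int\phi\,dZ$. A *contrast* is a continuous, compactly supported $\phi$ with $\int\phi=\int t\phi=0$. The first lemma uses the averaging argument of Girshick and Savage (1951).

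**Lemma 1.** *Let $\epsilon>0$.*

*(a) There are contrasts $\phi_1,\dots,\phi_p$ and a bounded Lipschitz function $Q$ such that $Z(K)+Q(Z(\phi_1),\dots,Z(\phi_p))$ has maximal risk at most $(\kappa+\epsilon)/5$ in (3.1).*

*(b) There is a prior on finitely many drifts of the form (3.1), each bounded and piecewise continuous with compact support, whose Bayes risk is at least $(\kappa-\epsilon)/5$.*

**Proof.** Let $v_0$ be the infimum of the maximal risks of the estimators in (a). Then $v_0\ge\kappa/5$. It suffices to find priors as in (b) with Bayes risks at least $v_0-\epsilon$, for this also gives $v_0\le\kappa/5$.

The risk of an estimator in (a) does not depend on $(\theta,\beta)$. It is convex in the correction $Q(\cdots)$, and these corrections form a vector space. It is continuous in $\rho$ for the topology of convergence of integrals against continuous compactly supported functions. In this topology $\{|\rho|\le t^2\}$ is compact and metrizable.

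The minimax theorem of K. Fan (1953) therefore gives a prior $\pi$ on $\rho$ under which the infimum of the average risks is $v_0$. Let expectations refer to $\theta=\beta=0$ and $\rho\sim\pi$. Put

$$U=(U_0,U_1)=(Z(K),Z(5tK)),\qquad dZ^\circ=dZ-(U_0+U_1t)\,dt.$$

The process $Z^\circ$ generates the same $\sigma$-field $\mathcal I$ as the contrasts, and the corrections are dense in $L^2(\mathcal I)$. Hence $v_0=E\operatorname{var}(U_0\mid\mathcal I)$.

Let $\Omega_s=\{|U|_\infty\le s\}$, and let $v_s$ be the infimum of $E[(U_0+\eta)^2;\Omega_s]$ over $\mathcal I$-measurable $\eta$. Then, as $s\to\infty$,

$$v_s=E[U_0^2;\Omega_s]-E\,\frac{[E(U_01_{\Omega_s}\mid\mathcal I)]^2}{P(\Omega_s\mid\mathcal I)}\to v_0,$$

since the ratio is dominated by $E(U_0^2\mid\mathcal I)$.

Now take $(\theta,\beta)$ uniform on $[-M,M]^2$, independently of $\rho$, with $M>s$. Adding the line $\theta+\beta t$ shifts $U$ by $(\theta,\beta)$ and leaves $Z^\circ$ unchanged. Substituting $u=U+(\theta,\beta)$, we see that the average risk of any estimator $T$ is at least

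$$\frac1{4M^2}\int_{|u|_\infty\le M-s}E\big[(T(u,Z^\circ)-u_0+U_0)^2;\Omega_s\big]\,du\ge(1-s/M)^2v_s.$$

This is close to $v_0$ when $s$, and then $M$, is large.

Choose $\ell$ such that $M(1+|t|)\le t^2$ for $|t|\ge\ell$, and replace $g$ by $g1_{[-\ell,\ell]}$. The new drift has the form (3.1) with the same $\theta$. The Bayes risk does not decrease, because the new observation can be simulated from the old one.

Finally, approximate the bounded random element $(\theta,g)$ of $\mathbb R\times L^2[-\ell,\ell]$ in probability by elements of the same form that take finitely many values, with $\rho$ continuous on $[-\ell,\ell]$. The total variation distance between two observations is at most a constant times the $L^2$ distance between their drifts, and estimators may be confined to $[-M,M]$. So the Bayes risks converge. □

Call $z=(m_j+\xi_j)_{j\in W}$ an *array of level $v$* if $m$ is any real function satisfying (2.3) and the $\xi_j$ are independent with

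$$E\xi_j=0,\qquad|\xi_j|\le k^2,\qquad v-2/k\le\operatorname{var}\xi_j\le v.$$

**Lemma 2.** *There are maps $T_v:\mathbb R^W\to\mathbb R$, $1/k\le v\le\bar a$, not depending on the family, such that*

$$|T_v(z)-T_v(z')|\le k^{1/4}\|z-z'\|_\infty,\qquad|T_v(z)-L_v(z)|\le kh^2,\tag{5.4}$$

*and, uniformly over $v$ and over arrays of level $v$,*

$$E[T_v(z)-m(x)]^2\le\lambda r(v)+o(h^4).\tag{5.5}$$

*For $\lambda=1$ one may take $T_v=L_v$.*

**Proof.** The case $\lambda=1$ follows from (5.3). For $\lambda=\kappa$, fix $\epsilon$ and take $Q,\phi_1,\dots,\phi_p$ from Lemma 1. Let $\hat\alpha+\hat\beta t$ be the line fitted by $L_v$, and define

$$Z_l=\frac1{Ch_v^2N_v}\sum_j\phi_l(t_j)(z_j-\hat\alpha-\hat\beta t_j),\qquad T_v^\epsilon=L_v+Ch_v^2Q(Z_1,\dots,Z_p).$$

Put also $\phi_0=K$ and $Z_0=[L_v(z)-m(x)]/(Ch_v^2)$. By (5.1), for $0\le l\le p$,

$$Z_l=\frac1{Ch_v^2N_v}\sum_j[\phi_l(t_j)+o(1)K(t_j)]\,[z_j-m(x)-m'(x)(X_j-x)],\tag{5.6}$$

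where the $o(1)$ terms are nonrandom and uniform. Thus $T_v^\epsilon$ has a bounded Lipschitz constant and differs from $L_v$ by $O(h^2)$. This gives (5.4) for large $n$.

Consider any sequence of arrays, and pass to a subsequence along which the levels converge. If the limit is zero, the risk of $T_v^\epsilon$ is $O(h_v^4)=o(h^4)$.

Otherwise, pass to a further subsequence along which the bounded vectors $E(Z_0,\dots,Z_p)$ converge, say to $\nu$. By (5.6), for every vector $c$,

$$c^T\nu\le\int\Big|\sum_lc_l\phi_l(t)\Big|\,t^2\,dt.$$

The right side is the support function of the compact convex set $\{(\int\phi_l\rho)_l:|\rho|\le t^2\}$. Hence $\nu$ belongs to that set.

By (5.2), the covariances tend to $\frac4{15}\int\phi_l\phi_{l'}$. The centered summands in (5.6) are $O(k^2h^2)=o(1)$. By Lindeberg's theorem, $(Z_l)$ converges in law to $(Z(\phi_l))$ under some drift $\rho$. The second moment of $Z_0$ also converges, and $Q$ is bounded and continuous. Consequently, uniformly over levels and arrays,

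$$E[T_v^\epsilon(z)-m(x)]^2\le(\kappa+\epsilon)r(v)+o(h^4).$$

Choose constants $\epsilon_i>0$ with $\epsilon_ir(\bar a)\le h^4/(2i)$. Let $i_n$ be the largest $i\le n$ for which the maps $T_v^{\epsilon_i}$ satisfy (5.4) and have risk at most $\kappa r(v)+h^4/i$ for all levels and arrays. Then $i_n\to\infty$, and its definition does not involve the family. Take $T_v=T_v^{\epsilon_{i_n}}$. □

The estimator $\check m$ is defined by the steps of Section 2.2, with the condition $\hat v>a$ changed to $\hat v>\bar a$, and with $T_{\hat v}$ in step 4. We can now treat $\tilde m$ and $\check m$ together.

Fix a smooth family with $a_0\le a$. Below, $k^{O(1)}$ denotes a quantity bounded by a fixed power of $k$. Constants may depend on the family, but all bounds are uniform over $m\in\mathcal M(0)$. Write

$$\theta=m(x),\qquad\mu(\vartheta)=E_\vartheta\chi(Y),\qquad\Sigma(\vartheta)=\operatorname{cov}_\vartheta\chi(Y),\qquad d=\mu'(\theta).$$

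For $j\in W\cup S_+\cup S_-$ we have $m_j-\theta=O(kh)$. Hence $V(m_j)\le a+o(1)$, and $m_j$ lies in a fixed compact interval $A'\subset\Theta$ that is a relative neighborhood of $A$.

The linear map $\psi\mapsto(\vartheta\mapsto E_\vartheta\psi(Y))$ from $\mathcal S$ to $C^3(A')$ has a closed graph, and is therefore continuous. The Hermite functions are bounded by one, their span is dense in $\mathcal S$, and each Schwartz seminorm of $\chi_l$ grows at most polynomially in $l$ (for the last two facts see Reed and Simon (1980), Appendix to Section V.3). Applying the continuity to $\chi_l$ and $\chi_l\chi_{l'}$, we obtain

$$\|\mu\|_{C^3(A')}+\|\Sigma\|_{C^1(A')}\le k^{O(1)}.\tag{5.7}$$

Since $b_n\ge e^k$ and $h\le1/b_n$, every positive power of $1/b_n$ or of $h$ tends to zero faster than every power of $1/k$.

**Lemma 3.** *There is an event $G$, determined by the responses in the flanks, with $P(G^c)\le k^{O(1)}b_n^{-1/2}$, on which the following hold:*

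*(a) $\|\hat\Sigma-\Sigma(\theta)\|\le k^{-4}$;*

*(b) if the procedure passes step 1, then $|\hat d-d|\le b_n^{-1/4}$;*

*(c) if $m\in\mathcal M(b_n)$, the procedure passes step 1.*

**Proof.** Let $G$ be the event on which (a) holds and

$$|\Delta-d\Delta_0|\le b_n^{1/4}h^2,\qquad|\Delta_0-E\Delta_0|\le b_n^{1/4}h^2.$$

The averages that make up $\hat\Sigma$ have bounded terms, biases $k^{O(1)}h$ and variances $O(h^4)$. Thus $E\|\hat\Sigma-\Sigma(\theta)\|^2\le k^{O(1)}h^2$.

By (5.7) and Taylor's formula, $\mu(m_j)-dm_j$ differs from $\mu(\theta)-d\theta$ by at most $k^{O(1)}h^2$. The constant cancels between the two flanks. Adding the variance, we get

$$E|\Delta-d\Delta_0|^2\le k^{O(1)}h^4.$$

Also $\operatorname{var}\Delta_0=O(h^4)$. Markov's inequality now gives the bound on $P(G^c)$.

Part (b) follows on dividing by $|\Delta_0|\ge b_n^{1/2}h^2$. For $m\in\mathcal M(b_n)$,

$$|E\Delta_0|\ge2kh|m'(x)|-8Ck^2h^2\ge b_nh^2,$$

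which gives (c). □

Let $E'$ and $\operatorname{var}'$ be conditional on the responses in the flanks. This conditioning fixes $\hat\psi$ and $\hat v$, and does not change the distribution of the responses in $W$.

**Lemma 4.** *Suppose that the procedure reaches step 3. Put $\xi_j=\hat\psi(Y_j)-E'\hat\psi(Y_j)$, and define $\zeta_j$ by*

$$\tilde Y_j=m_j+\xi_j+\zeta_j,\qquad j\in W.$$

*Then $|\xi_j|\le k^2$ and $E'\|\zeta\|_\infty^2\le k^{O(1)}h^4$. On $G$, the array $(m_j+\xi_j)$ is conditionally of level $\hat v$, and $E'\|\zeta\|_\infty^2=O(h^4/k)$.*

**Proof.** Since $|\hat\psi|\le k^{3/2}$, we have $|\xi_j|\le k^2$. On $G$, by (5.7) and Lemma 3(a),

$$\operatorname{var}'\xi_j=\hat c^T\Sigma(m_j)\hat c=\hat v-1/k+O(k^{-2}).$$

This proves the assertion about the level.

Let $\Pi$ be the least squares projection of $\mathbb R^W$ onto quadratic polynomials in $X_j$. Put $\delta(\vartheta)=\hat c^T\mu(\vartheta)-\vartheta$ and $\varepsilon_j=Y_j-m_j$. Then

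$$\hat\psi(Y_j)=m_j+\delta(m_j)+\xi_j,\qquad Y_j-\hat\psi(Y_j)=-\delta(m_j)+\varepsilon_j-\xi_j.$$

By (2.3), (5.7) and Taylor's formula,

$$\delta(m_j)=\delta(\theta)+\delta'(\theta)m'(x)(X_j-x)+\tfrac12\delta''(\theta)m'(x)^2(X_j-x)^2+e_j,$$

where

$$\|e\|_\infty\le C|\delta'(\theta)|k^2h^2+k^{O(1)}h^3.$$

The projection reproduces the polynomial part. Therefore

$$\zeta=e-\Pi e+\Pi(\varepsilon-\xi).$$

Put $u_j=(X_j-x)/(kh)$. By (5.1), the normalized Gram matrix of $1,u_j,u_j^2$ over $W$ has a positive definite limit. Hence, for every vector $z$,

$$\|\Pi z\|_\infty\le O(1)\sum_{l=0}^2\Big|\frac1{\#W}\sum_{j\in W}u_j^lz_j\Big|.$$

The variables $\varepsilon_j-\xi_j$ are conditionally independent and centered. It follows that

$$E'\|\zeta\|_\infty^2=O\Big(\|e\|_\infty^2+\frac{h^4}{k}\max_j\operatorname{var}'(\varepsilon_j-\xi_j)\Big).$$

We always have $|\delta'(\theta)|\le k^{O(1)}$, which gives the general bound. On $G$ the variances are bounded, because $\hat v\le\bar a$. Moreover, since $\hat c^T\hat d=1$,

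$$|\delta'(\theta)|=|\hat c^T(d-\hat d)|\le kb_n^{-1/4}.$$

Thus $\|e\|_\infty=o(h^2/k)$ on $G$, and the sharper bound follows. □

**Proof of Theorems 1 and 2.** We bound the conditional mean squared error in three cases.

If the procedure stops at step 1 or 2, it returns $L_a(Y)$, which uses only responses in $W$. By (5.3), the conditional risk is at most $r(a)+o(h^4)$.

If it reaches step 3 and $G$ occurs, Lemmas 2 and 4 and Minkowski's inequality bound the conditional risk by

$$\Big([\lambda r(\hat v)+o(h^4)]^{1/2}+k^{1/4}O(h^2k^{-1/2})\Big)^2=\lambda r(\hat v)+o(h^4).\tag{5.8}$$

If it reaches step 3 and $G$ fails, then (5.3), (5.4) and Lemma 4 bound the conditional risk by $k^{O(1)}h^4$. By Lemma 3, this case contributes $o(h^4)$ to the risk.

In (5.8) we have $\lambda r(\hat v)\le\lambda r(\bar a)=r(a)$. This proves the first inequality of each theorem. It also proves the second when $a_*\ge\bar a$.

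Suppose then that $a_*<\bar a$, and take $\epsilon>0$ with $a_*+2\epsilon<\bar a$. Consider any sequence of regression functions in $\mathcal M(b_n)$. By passing to a subsequence, we may assume that their values at $x$ converge to some $\theta_\infty\in A$.

By (2.2), the density of the Hermite span and the continuity established before (5.7), there is a finite combination $\psi_0=c_0^T\chi$ such that

$$\frac d{d\vartheta}E_\vartheta\psi_0(Y)\Big|_{\vartheta=\theta_\infty}=1,\qquad\operatorname{var}_{\theta_\infty}\psi_0(Y)\le a_*+\epsilon.$$

Here $c_0$ is a fixed vector, padded with zeros.

On $G$ the procedure passes step 1. By Lemma 3, uniformly on $G$,

$$c_0^T\hat d\to1,\qquad c_0^T\hat\Sigma c_0\le a_*+\epsilon+o(1).$$

So $c_0/(c_0^T\hat d)$ is feasible in step 2, and $\hat v\le a_*+2\epsilon$. The procedure therefore reaches step 3 on $G$. By (5.8), its risk is at most $\lambda r(a_*+2\epsilon)+o(h^4)$. Let $\epsilon\to0$. □

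**Proof of Theorem 3.** Fix $\theta_0$ in the interior of $A$. For (i), we may assume $a_0>0$, and we take $v=V(\theta_0)>0$. For (ii) and (iii), take $v=1/I(\theta_0)$. By continuity, it suffices to prove the bounds with $v$ in place of $a_0$ or $a_*$.

Let $\tau(u)=\max(-1,\min(u,1))$. For a fixed bounded, compactly supported, piecewise continuous drift $g$ of the form (3.1), put

$$m_g(y)=\theta_0+2b_nh\,\tau(y-x)+Ch_v^2\,g\big((y-x)/h_v\big).$$

This function tends uniformly to $\theta_0$, and its slope at $x$ is $2b_nh+O(h)$. Its Taylor remainder is at most $C(y-x)^2$ for $|y-x|\le1$, and is $o(1)|y-x|$ elsewhere. Thus $m_g\in\mathcal M(b_n)$.

*Parts (i) and (ii).* Take $g=\pm[1-t^2]_+$. Let $T=\sum_j\psi_j(Y_j)$ have finite risk under both regression functions. Let $\eta_j$ be half the difference of the two means of $\psi_j(Y_j)$, and let $s_j^2$ be the average of its two variances.

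Suppose that $\eta_j^2\le\omega_js_j^2$ for all $j$. By the Cauchy–Schwarz inequality, the average of the two risks is at least

$$\Big(Ch_v^2-\sum_j\eta_j\Big)^2+\sum_js_j^2\ge\frac{C^2h_v^4}{1+\sum_j\omega_j}.\tag{5.9}$$

For a linear smoother, the continuity of $V$ allows us to take

$$\omega_j=C^2h_v^4[1-t_j^2]_+^2\,(1+o(1))/v.\tag{5.10}$$

For an additive estimator, let $p_\pm$ be the two densities of $Y_j$, and put $H_j^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$. With $c$ the midpoint of the two means of $\psi_j(Y_j)$,

$$4\eta_j^2=\Big[\int(\psi_j-c)(p_+-p_-)\Big]^2\le2H_j^2\int(\psi_j-c)^2(p_++p_-)=4H_j^2(s_j^2+\eta_j^2).$$

So we may take $\omega_j=H_j^2/(1-H_j^2)$. By regularity, this again has the form (5.10), now with $v=1/I(\theta_0)$.

In both cases (5.1) and (5.2) give $\sum_j\omega_j\to\frac{15}4\cdot\frac{16}{15}=4$. Hence the bound (5.9) equals $r(v)(1+o(1))$.

*Part (iii).* Let $(\pi_g)$ be the finite prior of Lemma 1(b). Put

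$$\theta_j=\theta_0+2b_nh\,\tau(X_j-x),\qquad u_{gj}=Ch_v^2g(t_j).$$

Let $\Lambda_g$ be the likelihood ratio of the means $\theta_j+u_{gj}$ to the means $\theta_j$. We have $\max_j|\theta_j-\theta_0|\to0$, $\max_j|u_{gj}|\to0$ and $\sum_ju_{gj}^2=O(1)$.

Continuous differentiability of $\sqrt{p_\theta}$ makes its first-order expansion uniform near $\theta_0$. It also makes the squared scores $\dot\ell_\theta^{\,2}$ uniformly integrable there. The standard local asymptotic normality expansion for independent observations (Ibragimov and Has'minskii (1981), Chapter II) therefore gives, under the means $\theta_j$,

$$\log\Lambda_g=\sum_ju_{gj}\dot\ell_{\theta_j}(Y_j)-\tfrac12I(\theta_0)\sum_ju_{gj}^2+o_P(1),$$

and the sums satisfy Lindeberg's condition. By (5.2),

$$I(\theta_0)\sum_ju_{gj}u_{g'j}\to\tfrac{15}4\int gg'$$

for any two drifts $g,g'$ of the prior. So $(\Lambda_g)$ converges jointly in law to the likelihood ratios in (3.1) relative to zero drift.

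The Bayes risk for $m(x)$ is at least

$$C^2h_v^4\,E\min_{t\in\mathbb R}\sum_g\pi_g\Lambda_g\,[t-g(0)]^2.$$

The minimum is a nonnegative continuous function of $(\Lambda_g)$. By Fatou's lemma, the lower limit of its expectation is at least the Bayes risk in (3.1), and hence at least $(\kappa-\epsilon)/5$. Let $\epsilon\to0$. □

**Proof of Theorem 4.** We show that adaptation forces superefficiency, which is incompatible with the risk bound, as in Brown and Low (1996).

Let $\nu$ be the uniform distribution on $[-1,1]$. The base family has $\nu$-densities $p_\theta(y)=1+3\theta y$. For $\gamma>0$ and $l=1,2,\dots$, the $l$th alternative family has densities $p_\theta+\eta_{l,\theta}$, where

$$\eta_{l,\theta}(y)=\tfrac18\big[(\cos\gamma\theta-1)\cos(2l\pi y)+\sin(\gamma\theta)\cos((2l+1)\pi y)\big].$$

All these densities lie between $3/8$ and $13/8$ and have mean $\theta$, and all the families are regular. The base family has $a_*\le1$. By orthogonality of the cosines, every alternative has

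$$I(\theta)\ge\tfrac12\int\big[\partial_\theta(p_\theta+\eta_{l,\theta})\big]^2d\nu\ge\gamma^2/256.$$

Suppose that $T$ has the property in the theorem. Choose a constant $J>1$ with $(J-1)^2h^4>Mr(1)$. Then choose $\ell$ such that $J+b|t|\le Ct^2$ for $|t|\ge\ell$. With $t=(y-x)/h$, the functions

$$m^{(0)}(y)=h^2\,bt\,1_{[|t|\le\ell]},\qquad m^{(1)}(y)=h^2(J+bt)\,1_{[|t|\le\ell]}$$

belong to $\mathcal M(b)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of the sample under the base family.

Put $\theta_j=m^{(0)}(X_j)$. Then $\sum_j\theta_j^2=O(1)$ and $\max_j|\theta_j|\to0$. Let $\Lambda_l$ be the likelihood ratio, with respect to $\mathbb P_0$, of the $l$th alternative family with regression function $m^{(0)}$. Then

$$E_0\Lambda_l\Lambda_{l'}=\prod_j\Big(1+\int\frac{\eta_{l,\theta_j}\eta_{l',\theta_j}}{p_{\theta_j}}\,d\nu\Big).$$

Since $|\eta_{l,\theta}|\le\gamma|\theta|/4$, the product is at most $e^{c\gamma^2}$ for a constant $c$. For $l\ne l'$, orthogonality and $1/p_\theta=1+O(|\theta|)$ show that the integral is $O(\gamma^2|\theta_j|^3)$, so the product tends to one. For each fixed $q$, therefore,

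$$\limsup_nE_0\Big(\frac1q\sum_{l=1}^q\Lambda_l-1\Big)^2\le\frac{e^{c\gamma^2}}q.$$

Under each alternative with regression function $m^{(0)}$, the assumed risk bound and Markov's inequality give

$$\limsup_nP(|T|>h^2)\le Mr(256/\gamma^2)/h^4=c'\gamma^{-8/5}.$$

Averaging over $l\le q$, we obtain

$$\limsup_n\mathbb P_0(|T|>h^2)\le c'\gamma^{-8/5}+(e^{c\gamma^2}/q)^{1/2}.$$

Letting $q\to\infty$ and then $\gamma\to\infty$ shows that $\mathbb P_0(|T|>h^2)\to0$.

Since $\sum_j[m^{(1)}(X_j)-m^{(0)}(X_j)]^2=O(1)$, the same product formula shows that $d\mathbb P_1/d\mathbb P_0$ has a bounded second moment. By the Cauchy–Schwarz inequality, $\mathbb P_1(|T|>h^2)\to0$.

But $m^{(1)}(x)=Jh^2$. The risk under $\mathbb P_1$ is thus at least $(J-1)^2h^4(1+o(1))$. This contradicts the assumed bound for the base family. □

**Proof of Theorem 5.** A location family is smooth, and $\mu'(\vartheta)=E_\vartheta\chi'(Y)$. By (5.7), the new $\hat d$ satisfies $E|\hat d-d|^2\le k^{O(1)}h^2$ uniformly over $\mathcal M(0)$.

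Define $G$ by the inequalities $\|\hat\Sigma-\Sigma(\theta)\|\le k^{-4}$ and $|\hat d-d|\le b_n^{-1/4}$. Since $h\le1/b_n$, we again have $P(G^c)\le k^{O(1)}b_n^{-1/2}$. The procedure now never stops at step 1, so Lemma 3 holds with $\mathcal M(0)$ in part (c). That part was the only use of the lower bound on the slope in the proof of Theorems 1 and 2. □
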